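# Vote Splitting in Multicategory Support Vector Machines with Spline Kernels, and a Comparison with the Pairwise Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multicategory Support Vector Machine (SVM) is usually justified by showing that its expected loss is minimized by the code of the most probable class. We show that this property has a price in the rate of convergence. We consider $k\ge3$ classes, covariates on the $d$-dimensional torus, smooth positive class densities that cross transversally, and periodic spline kernels of order $m>d/2$. Where two similar classes meet a third, every convex piecewise linear loss with this property divides its output between the two, and the third class takes a strip of their territory. For $d\ge2$, and even with the best smoothing parameter $\lambda\ge n^{-\gamma}$, $\gamma<2m/d$, the excess misclassification rate is at least $n^{-3/(d+3)-o(1)}$ on an open set of distributions. In the worst case it is at least $n^{-2/(d+2)-o(1)}$, and this exponent is attained. By contrast, for $m=2$ and $d\le3$, binary SVMs combined by pairwise voting achieve $(\log n/n)^{4/(d+4)}$ for every distribution considered. In two and three dimensions, the pairwise approach can therefore be polynomially faster than the simultaneous approach with the same kernel.

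Key words: class codes, hinge loss, pairwise classification, rate of convergence, smoothing spline, variational inequality

## 1 INTRODUCTION

The statistical case for the Support Vector Machine (SVM) rests on an observation of Lin (2002). The expected hinge loss is minimized by the Bayes rule itself, so the machine aims at the best classifier without estimating a probability on the way. Lee, Lin and Wahba (2004) carried this property over to $k$ classes. They attached a vector code to each class and designed a loss whose expectation is minimized by the code of the most probable class. Their Multicategory SVM (MSVM) fits all classes simultaneously. They preferred it to the one-versus-rest scheme, which loses the Bayes rule when no class has a majority. They also preferred it to the pairwise scheme of Friedman (1996), in which each classifier sees only part of the sample. They closed by asking for a theoretical account of its advantage in terms of rates of convergence.

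Much has been learned since. Zhang (2004) and Tewari and Bartlett (2007) determined which multicategory losses are consistent. Further losses that target the class codes were proposed by Liu and Yuan (2011) and Fathony, Liu, Asif and Ziebart (2016), and Finocchiaro, Frongillo and Waggoner (2024) developed the idea into a general theory. Simultaneous and binary schemes have been compared empirically (Hsu and Lin 2002; Doğan, Glasmachers and Igel 2016) and through their linear hypothesis classes (Daniely, Sabato and Shalev-Shwartz 2012).

Rates for hinge losses are usually obtained by bounding the excess hinge risk; see Steinwart and Scovel (2007), Blanchard, Bousquet and Massart (2008), and Tarigan and van de Geer (2008). For two classes whose probabilities cross transversally, this approach gives the exponent $2/(d+3)$ for the Gaussian kernel (Steinwart and Christmann 2008), and $2/(d+2)$ for the localized machines of Blaschzyk and Steinwart (2022). Cabannes and Vigogna (2023) showed that the misclassification rate can converge much faster than such bounds suggest, for example when the classes are separated. We know of no result showing that a consistent simultaneous machine and the pairwise scheme have different rates.

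This paper gives such a result, and it favors the pairwise scheme. We use periodic spline kernels on the $d$-dimensional torus and smooth distributions with transversal crossings. For the second order penalty and $d\le3$, pairwise voting attains the exponent $4/(d+4)$. For $k\ge3$, $d\ge2$ and any order $m>d/2$, the MSVM cannot exceed the exponent $3/(d+3)$ on an open set of distributions, and its worst-case exponent is exactly $2/(d+2)$. The lower bounds allow any data-dependent $\lambda\ge n^{-\gamma}$ with $\gamma<2m/d$, a range that includes all $\lambda\ge1/n$. They hold for every convex piecewise linear loss that targets the class codes, so the difficulty cannot be removed by a better loss of this kind.

The cause is simple. A spline cannot jump, so the fitted function passes from one code to another across a layer of some width $h$. With two classes the passage is antisymmetric to first order, and the bias of the boundary is of order $h^2$. Now suppose that classes 1 and 2 are similar and both compete with class 3. In simplex coordinates the fit passes from $(0,0,1)$ toward $(1/2,1/2,0)$, and on the true boundary it is close to $(1/4,1/4,1/2)$. Class 3 wins comfortably where it should only tie, and the bias is of order $h$. We call this vote splitting.

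Section 2 describes the classification problem, and Section 3 treats pairwise machines. Section 4 contains the results on simultaneous machines. Examples are given in Section 5 and concluding remarks in Section 6. The proofs are in the appendices.

## 2 CLASSIFICATION PROBLEM AND THE BAYES RULE

We observe independent copies $(x_i,y_i)$, $i=1,\dots,n$, of a pair $(X,Y)$, where $X$ lies in the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$ and $Y\in\{1,\dots,k\}$. Let $q_j(x)$ be the density of $X$ times $P(Y=j\mid X=x)$. The Bayes rule chooses a class with the largest $q_j(x)$, and the excess misclassification rate of a rule $\phi$ is

$$\mathcal E(\phi)=\int_{\mathbb T}\Big(\max_jq_j(x)-q_{\phi(x)}(x)\Big)\,dx. \tag{1}$$

We call the distribution *regular* if every $q_j$ is positive and infinitely differentiable, and $\nabla(q_j-q_l)\ne0$ wherever $q_j=q_l$, $j\ne l$. Generic smooth positive distributions are regular.

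Suppose that at a point $x_0$ three classes, say 1, 2 and 3, are tied and exceed all the others. We call $x_0$ a *junction of codimension* 2 if $\nabla(q_1-q_3)$ and $\nabla(q_2-q_3)$ are linearly independent there. Such junctions persist under small perturbations. We call $x_0$ a *junction of codimension* 1 if $q_1=q_2=q_3$ on a hypersurface through $x_0$. A junction is *$\epsilon$-lopsided* if

$$|\nabla(q_1-q_2)(x_0)|<\epsilon\,|\nabla(q_1-q_3)(x_0)|,$$

that is, if classes 1 and 2 separate from each other much more slowly than they separate from class 3.

For an integer $m>d/2$ we use the periodic spline penalty

$$J(f)=\langle f,f\rangle,\qquad \langle f,g\rangle=\int D^mf\cdot D^mg\,dx, \tag{2}$$

where $D^mf$ is the array of all partial derivatives of order $m$. For vector valued functions we sum over the components. The Sobolev space $H^m(\mathbb T)$ then consists of an unpenalized constant plus an element of a reproducing kernel Hilbert space with squared norm $J$ (Wahba 1990). When a minimizer below is not unique, our statements apply to every minimizer.

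## 3 PAIRWISE SUPPORT VECTOR MACHINES

For each pair $j<l$, let $\hat f_{jl}\in H^m(\mathbb T)$ minimize

$$\frac1n\sum_{y_i=j}(1-f(x_i))_++\frac1n\sum_{y_i=l}(1+f(x_i))_++\frac\lambda2J(f). \tag{3}$$

Class $j$ beats class $l$ at $x$ if $\hat f_{jl}(x)>0$, and loses otherwise. The pairwise rule $\hat\phi_{\rm pair}$ chooses a class with the most wins.

**Theorem 1.** *Let $d\le3$, $m=2$ and $k\ge2$, and let the distribution be regular. Take $\lambda=(\log n/n)^{5/(d+4)}$. There is a constant $C$ such that, with probability at least $1-C/n$,*

$$\mathcal E(\hat\phi_{\rm pair})\le C(\log n/n)^{4/(d+4)}.$$

The proof does not use the excess hinge risk. It compares $\hat f_{jl}$ with an explicit transition profile,

$$U(z)=\frac{15}8\Big(z-\frac23z^3+\frac15z^5\Big)\ \text{ for }|z|\le1,\qquad U(z)=\operatorname{sign}z\ \text{ otherwise}. \tag{4}$$

This function is odd, so its zero lies at the center of the layer.

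## 4 MULTICATEGORY SUPPORT VECTOR MACHINES

Throughout this section $k\ge3$, $d\ge2$, and $m>d/2$ is an integer. In particular $m\ge2$.

### 4.1 Losses That Target the Class Codes

The MSVM fits functions $f_1,\dots,f_k$ that sum to zero. Put $u_j=((k-1)f_j+1)/k$. Then $u$ takes values in the hyperplane $\mathcal A=\{u\in\mathbb R^k:\sum_ju_j=1\}$, and the class codes become the vertices $e_1,\dots,e_k$ of the probability simplex $S$. After a rescaling of $\lambda$, the estimate $\hat u$ minimizes

$$\frac1n\sum_{i=1}^n\ell(y_i,u(x_i))+\frac\lambda2J(u) \tag{5}$$

over $H^m(\mathbb T;\mathcal A)$, with $\ell(y,u)=\sum_{j\ne y}(u_j)_+$. The rule is $\hat\phi_\lambda(x)=\arg\max_j\hat u_j(x)$, with ties broken arbitrarily.

We allow more general losses in (5). Call $\ell$ a *class code loss* if it has the following two properties.

- Each $\ell(y,\cdot)$ is a maximum of finitely many affine functions on $\mathcal A$.
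- For every probability vector $p$, the code $e_a$ minimizes $\sum_yp_y\ell(y,\cdot)$ over $\mathcal A$ if and only if $p_a=\max_yp_y$.

The second property is the one established in Lemma 1 of Lee et al. (2004). The consistent reinforced losses of Liu and Yuan (2011) and the adversarial loss of Fathony et al. (2016) are also class code losses. All such losses agree on the simplex.

**Lemma 1.** *After adding a constant to each $\ell(y,\cdot)$ and multiplying by a positive number, a class code loss is nonnegative and has the form*

$$\ell(y,u)=1-u_y+\kappa_y(u), \tag{6}$$

*where $\kappa_y$ is convex, nonnegative, and zero on $S$. Moreover:*

*(i) For every $j$ there is a $y$ with $\kappa_y(u)\ge(-u_j)_+/(k-1)$ for all $u\in\mathcal A$.*

*(ii) There is an $\eta_0>0$ such that, if $\min_ju_j\ge-\eta_0$ and $u_a\ge1/(2k)$, then every $\kappa_y$ has a nonpositive one-sided derivative at $u$ in every direction $e_b-e_a$.*

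This normalization only rescales $\lambda$, and we adopt it from now on.

### 4.2 Vote Splitting

We will show that $\hat u$, magnified around a junction, converges to a solution of a deterministic problem. Let $S_3$ be the simplex with vertices $e_1,e_2,e_3$, and let $a_1,a_2,a_3\in\mathbb R^d$ stand for the gradients of $q_1,q_2,q_3$. A *profile* is a function $u\in H^m_{\rm loc}(\mathbb R^d;S_3)$ such that

$$\langle u,\chi(u-v)\rangle\le\int\chi(z)\sum_{j=1}^3(a_j\cdot z)\,(u_j(z)-v_j(z))\,dz \tag{7}$$

for all $v\in H^m_{\rm loc}(\mathbb R^d;S_3)$ and all smooth, compactly supported $\chi$ with $0\le\chi\le1$. The loss does not appear in (7).

**Lemma 2.** *There is an $\epsilon_0=\epsilon_0(m,d)>0$ such that, if $a_1\ne a_3$ and $|a_1-a_2|\le\epsilon_0|a_1-a_3|$, then every profile satisfies*

$$|u(0)-(1/4,1/4,1/2)|_\infty\le1/40.$$

At $z=0$ the three classes are equally probable, so an unbiased profile would have $u(0)=(1/3,1/3,1/3)$.

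### 4.3 Rates of Convergence

**Theorem 2.** *Let $\ell$ be a class code loss, and let the distribution be regular with an $\epsilon_0$-lopsided junction of codimension $r\in\{1,2\}$. There is a $\lambda_0>0$ such that, for every $\gamma<2m/d$ and $\epsilon>0$, with probability tending to one,*

$$\inf_{n^{-\gamma}\le\lambda\le\lambda_0}\mathcal E(\hat\phi_\lambda)\ \ge\ n^{-\frac{r+1}{d+r+1}-\epsilon}. \tag{8}$$

The infimum is taken after the data are seen, so (8) covers cross validation, GACV and oracle tuning over this range. At $\lambda=n^{-2m/d}$ a smoothing spline has about $n$ degrees of freedom. The lower limit thus excludes only fits that are close to interpolation.

The exponent for $r=1$ cannot be improved.

**Theorem 3.** *Let $\ell$ be a class code loss, and let the distribution be regular. Take $\lambda=(\log n/n)^{(2m+1)/(d+2)}$. There is a constant $C$ such that, with probability at least $1-C/n$,*

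$$\mathcal E(\hat\phi_\lambda)\le C(\log n/n)^{2/(d+2)}.$$

The upper limit $\lambda_0$ in (8) leaves open that a fixed amount of smoothing reproduces the Bayes boundaries by coincidence. For suitable distributions this cannot happen.

**Theorem 4.** *Let $\ell$ be a class code loss and $r\in\{1,2\}$. There is a regular distribution for which (8) holds with the infimum taken over all $\lambda\ge n^{-\gamma}$. For $r=2$, this is true of a nonempty set of regular distributions that is open, among smooth distributions, in the $C^2$ topology.*

## 5 EXAMPLES

Write $S_i=\sin2\pi x_i$, where $x_i$ now denotes a coordinate of $x$, and let $0<\epsilon<\min(1,\epsilon_0)$. Take $(q_1,q_2,q_3)$ proportional to one of

$$(4+S_1+\epsilon S_2,\ \ 4+S_1-\epsilon S_2,\ \ 4-S_1), \tag{9}$$

$$(4+S_1,\ \ 4+(1-\epsilon)S_1,\ \ 4-S_1). \tag{10}$$

On the same scale, give any further classes distinct constant values in $(0,1]$. Both distributions are regular. At the origin, (9) has an $\epsilon_0$-lopsided junction of codimension 2, and (10) has one of codimension 1.

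Table 1 lists the exponents $a$ in $\mathcal E\approx n^{-a}$ given by Theorems 1–4 when both methods use the second order penalty. A larger exponent is better.

Table 1: Exponents of the excess misclassification rate for $m=2$ and $k\ge3$.

| | Pairwise, every regular distribution | MSVM, an open set of distributions | MSVM, worst case |
|---|---|---|---|
| $d=2$ | at least $2/3$ | at most $3/5$ | $1/2$ |
| $d=3$ | at least $4/7$ | at most $1/2$ | $2/5$ |

## 6 CONCLUDING REMARKS

Targeting the code of the most probable class gives the right answer in the limit. For a spline estimate, it also determines the shape of the transition between codes, and where two similar classes meet a third that transition is biased to first order. For a fixed number of classes, the smaller samples used by pairwise machines cost only a constant factor. The bias from vote splitting costs a power of $n$.

Several questions remain. Theorem 1 is limited to $m=2$, and hence to $d\le3$, because it uses the explicit profile (4). We have not shown that the exponent $3/(d+3)$ is attained at junctions of codimension 2. The constant $\epsilon_0$ comes from a compactness argument, and we do not know how lopsided a junction must be to cause a bias. Our results concern periodic spline kernels and make no claim about Gaussian kernels. Finally, neither method is claimed to be optimal. For very smooth probabilities, plug-in rules can be faster still (Audibert and Tsybakov 2007).

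## APPENDIX A: PROOFS

Constants $C,c>0$ do not depend on $n$, $\lambda$ or the sample. We take $n$ large and fix $c_0$ with $c_0\le q_j\le1/c_0$. Put

$$\nu_j=\frac1n\sum_{y_i=j}\delta_{x_i},\qquad \tau(R)=\Big(\frac{\log n}{nR^d}\Big)^{1/2}.$$

For a ball $B$ of radius $R$, or a cube of side $R$, let

$$\|w\|_B^2=R^{-d}\int_B\big(|w|^2+R^{2m}|D^mw|^2\big).$$

This norm also controls the intermediate derivatives. Since $m-d/2\ge1/2$, the Sobolev embedding gives

$$\sup_B|w|\le C\|w\|_B,\qquad |w(x)-w(x')|\le C(|x-x'|/R)^{1/2}\|w\|_B\quad(x,x'\in B). \tag{11}$$

We use three standard facts, derived in Appendix B. The second is a Caccioppoli inequality. Its use with a blow-up argument is borrowed from elliptic regularity theory (Giaquinta 1983).

**(F1)** Let $\alpha$ be a nonrandom function with $|\alpha|\le1$. With probability at least $1-C/n$,

$$\Big|\int_Q\alpha\varphi\,(d\nu_j-q_j\,dx)\Big|\le C\tau(R)R^d\|\varphi\|_Q$$

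for all $j$, all dyadic cubes $Q$ of side $R$ with $\tau(R)\le1$, and all $\varphi\in H^m(Q)$. Let $E_n$ be this event for $\alpha=1$. On $E_n$, the same bound holds for $\varphi$ supported in a ball of radius $R$. Also, such a ball has $\nu_j$-mass between $cR^d$ and $CR^d$ when $\tau(R)$ is below a small constant.

**(F2)** For concentric balls $B_R\subset B_{2R}$ there is a smooth $\chi$ with $0\le\chi\le1$, equal to one on $B_R$ and supported in $B_{2R}$, such that

$$R^{2m-d}\langle w,\chi w\rangle\ge c\|w\|_{B_R}^2+c\|\chi w\|^2_{B_{2R}}-C\sup_{B_{2R}}|w|^2 .$$

**(F3)** Fix $\delta,A>0$ and classes $a\ne b$. Let $\varphi_1,\dots,\varphi_N$ be nonzero, nonrandom functions with disjoint supports, where $N\ge n^\delta$ and $\sup|\varphi_i|\le n^{1/2-\delta}\|\varphi_i\|_{L^2}$. Put

$$T_i=\int\varphi_i\,d(\nu_b-\nu_a),\qquad\sigma_i=\|\varphi_i\|_{L^2}/\sqrt n.$$

With probability at least $1-\exp(-n^{\delta/2})$, at least $cN$ indices satisfy $T_i-ET_i\ge A\sigma_i$, and at least $cN$ indices satisfy $|T_i|\ge\sigma_i$.

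**Proof of Theorem 1.** A class $j$ with the most wins either beats a given class $a$, or beats some class $l$ that beats $a$ (Landau 1953). Otherwise $a$ would have more wins than $j$. Write $q_a-q_j=(q_a-q_l)+(q_l-q_j)$. Each term is positive only if the corresponding contest has the wrong outcome. Hence $\mathcal E(\hat\phi_{\rm pair})$ is at most the sum of the binary excess risks.

Fix a pair. Write $q_\pm$ and $\nu_\pm$ for its two classes, $g=q_+-q_-$, and $\hat f$ for the minimizer of (3). Put $h=(\log n/n)^{1/(d+4)}$, so that $\lambda=h^5$ and $\tau(h)=h^2$. We must show that $\int|g|\,1\{\hat fg\le0\}\le Ch^4$.

*Step 1: an approximate solution.* Let $\zeta$ be a smooth positive multiple of $g$ that equals $g/(45|\nabla g|^4)^{1/5}$ near $\{g=0\}$. Put $f_0=U(\zeta/h)$ and $v=\hat f-f_0$. The first three derivatives of $U$ are bounded and vanish outside $[-1,1]$, and

$$U''''=45z\,1\{|z|<1\}-15\delta_1+15\delta_{-1}.$$

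Also $45|\nabla\zeta|^4\zeta=g+O(h^2)$ on $\{|\zeta|<h\}$. Computing $\Delta^2f_0$ therefore gives

$$\lambda\langle f_0,v\rangle=\int_{|\zeta|<h}(g+O(h^2))\,v-15h^2\{I(h)-I(-h)\},\qquad I(t)=\int_{\zeta=t}|\nabla\zeta|^3v\,dS. \tag{12}$$

Let $b=15|\nabla\zeta|^4/A$ on the strips $\{h\le|\zeta|\le h+Ah^2\}$ and $b=0$ elsewhere, with the constant $A$ so large that $b\le c_0/2$. Define

$$\alpha_\pm=(q_\mp-b)/q_\pm\ \text{ on }\{\pm\zeta\ge h\},\qquad\alpha_\pm=1\ \text{ elsewhere}.$$

On $\{\pm\zeta\ge h\}$ we have $f_0=\pm1$ and $\min(\alpha_\pm,1-\alpha_\pm)\ge c|g|$. Thus, everywhere,

$$(1\mp\hat f)_+-(1\mp f_0)_+\ \ge\ \mp\alpha_\pm v+c|g||v|\,1\{\pm\zeta\ge h\}.$$

Since (3) is no larger at $\hat f$ than at $f_0$,

$$\tfrac\lambda2J(v)+cK\le\mathcal N+\mathcal B, \tag{13}$$

where

$$K=\sum_\pm\int_{\pm\zeta\ge h}|g||v|\,d\nu_\pm,\qquad\mathcal N=\sum_\pm\pm\int\alpha_\pm v\,(d\nu_\pm-q_\pm dx),$$

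$$\mathcal B=\int(\alpha_+q_+-\alpha_-q_-)v-\lambda\langle f_0,v\rangle.$$

The function $\alpha_+q_+-\alpha_-q_-$ equals $g$ on $\{|\zeta|<h\}$ and $\mp b$ on $\{\pm\zeta\ge h\}$. By the coarea formula, $\int_{\zeta\ge h}bv$ is $15h^2$ times the average of $I$ over $[h,h+Ah^2]$. By the divergence theorem, $|I(t)-I(h)|\le C\int_{h<\zeta<t}(|v|+|\nabla v|)$. The negative side is the same, so (12) yields

$$|\mathcal B|\le Ch^2\int_{|\zeta|<h}|v|+Ch^2\int_{h<|\zeta|<h+Ah^2}(|v|+|\nabla v|). \tag{14}$$

*Step 2: a sampling inequality.* We work on the events (F1) for $\alpha=1,\alpha_+,\alpha_-$. Let $Q$ be a dyadic cube of side $\rho$, with $\tau(\rho)$ below a small constant. For either sign,

$$\|v\|_Q\le C\rho^{-d}\int_Q|v|\,d\nu_\pm+C\rho^{2-d/2}\|D^2v\|_{L^2(Q)}. \tag{15}$$

Indeed, by Poincaré's inequality there is an affine $\pi$ with $\|v-\pi\|_Q$ bounded by the last term. Applying (F1) to $\pi^2$ gives $\int_Q\pi^2d\nu_\pm\ge c\rho^d\sup_Q\pi^2$. Hence $\int_Q|\pi|\,d\nu_\pm\ge c\rho^d\sup_Q|\pi|$, and (15) follows.

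*Step 3: cubes near the boundary.* Partition $\mathbb T$ into dyadic cubes with side in $(h/2,h]$. Call a cube near if it meets $\{|\zeta|<2h\}$, and far otherwise. There are at most $Ch^{1-d}$ near cubes. For each near $Q$, choose a far cube $Q'\subset\{\zeta>0\}$ within distance $Ch$, and a cube $Q^*$ of side $Ch$ containing both in its middle half. The cubes $Q^*$ have bounded overlap. Put

$$s_Q=h^{-d}\int_{Q'}|v|\,d\nu_+,\qquad t_Q=h^{2-d/2}\|D^2v\|_{L^2(Q^*)}.$$

By (15) on $Q'$ and Poincaré's inequality on $Q^*$,

$$\|v\|_{Q^*}\le C(s_Q+t_Q),\qquad h^{d+1}\sum_Qs_Q\le CK,\qquad h^{d+1}\sum_Qt_Q^2\le C\lambda J(v). \tag{16}$$

The trace inequality gives $\int_{Q\cap\{\zeta=t\}}|\nabla v|\,dS\le Ch^{d-2}\|v\|_{Q^*}$. By (14) and (F1), both $|\mathcal B|$ and the part of $|\mathcal N|$ coming from near cubes are therefore at most

$$Ch^{d+2}\sum_Q\|v\|_{Q^*}\le ChK+Ch^2(\lambda J(v))^{1/2}. \tag{17}$$

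*Step 4: far cubes.* On a far cube, $|g|$ is within a constant factor of its minimum $G$, and $G\ge ch$. Fix a small $\delta>0$. Divide the cube into dyadic subcubes $Q$ of side $\rho$ with $2^{-d/2}\delta G<\tau(\rho)\le\delta G$. This is possible because $\tau(h)=h^2$. Summing (15) over all these subcubes and using the Cauchy–Schwarz inequality,

$$\sum_QG\rho^d\|v\|_Q\le CK+C(\Theta\,\lambda J(v))^{1/2},\qquad\Theta=\lambda^{-1}\sum_QG^2\rho^{4+d}, \tag{18}$$

where $C$ does not depend on $\delta$. Now

$$\Theta\le C_\delta\,h^{-5+4(d+4)/d}\int_{|\zeta|\ge2h}|g|^{2-8/d},$$

which is $O(h^{10})$, $O(h^6)$ and $O(h^{13/3})$ for $d=1,2,3$. By (F1), the far part of $|\mathcal N|$ is at most $C\delta$ times the left side of (18). With $\delta$ small, (13), (17) and (18) give

$$\lambda J(v)+K\le Ch^4. \tag{19}$$

*Step 5: misclassification.* Where $\hat fg\le0$ we have $|v|\ge|f_0|\ge c\min(1,|g|/h)$. In a near cube, errors thus occur only where $|g|\le Ch\min(1,\|v\|_{Q^*})$. They cost at most

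$$Ch^{d+1}\min(1,\|v\|^2_{Q^*})\le Ch^{d+1}(s_Q+t_Q^2).$$

In a far subcube an error forces $\|v\|_Q\ge c$, so the errors there cost at most $CG\rho^d\|v\|_Q$. By (16), (18) and (19), the total is at most $Ch^4$. □

**Proof of Lemma 1.** For uniform $p$ all codes are minimizers, so $\sum_y\ell(y,\cdot)$ is constant on $S$. Each term is convex, and hence each is affine on $S$.

The linear functional $p\mapsto\sum_yp_y\{\ell(y,e_a)-\ell(y,e_b)\}$ vanishes when $p_a=p_b=\max_yp_y$. Such vectors span the hyperplane $p_a=p_b$. Therefore $\ell(\cdot,e_a)-\ell(\cdot,e_b)=c_{ab}(e_b-e_a)$, and taking $p=e_a$ shows that $c_{ab}>0$. Adding these identities around a triple of classes shows that all $c_{ab}$ are equal.

After normalization, $\ell(y,u)=1-u_y$ on $S$. A convex function that is affine on an open set dominates that affine function, so $\kappa_y\ge0$. Taking $p=e_y$ gives $\ell(y,\cdot)\ge\ell(y,e_y)=0$.

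Each affine piece of $\kappa_y$ is nonpositive on $S$, so it has the form $-\sum_i\beta_iu_i$ with all $\beta_i\ge0$. Optimality of the codes for $p$ uniform on the classes other than $j$ gives $\sum_{y\ne j}\kappa_y(u)\ge-u_j$. Take $u_j=-t$ and the other coordinates equal. Some piece of some $\kappa_y$ is then at least $t/(k-1)$ along a sequence $t\downarrow0$. This piece has $\beta_i=0$ for $i\ne j$ and $\beta_j\ge1/(k-1)$, which proves (i).

For (ii), a piece that is active at $u$ satisfies

$$0\le-\sum_i\beta_iu_i\le-\frac{\beta_a}{2k}+\eta_0\sum_i\beta_i.$$

There are finitely many pieces, so a small $\eta_0$ forces $\beta_a=0$. The slope of the piece in the direction $e_b-e_a$ is then $-\beta_b\le0$. □

**Proof of Lemma 2.** Subtracting a common vector from the $a_j$ does not change (7), and a dilation of $z$ rescales them. We may thus assume that $a_1=0$ and $|a_3|=1$.

First let $a_2=0$. Apply (7) with $v=e_3$ and the function $\chi$ of (F2) for the unit ball centered at $ta_3$. The left side is at least $-C$, so $\int\chi(1-u_3)\le C/(t-2)$ for $t>2$. Similarly, $v=e_1$ and the center $-ta_3$ give $\int\chi u_3\le C/(t-2)$. So the local averages of $u_3$ tend to one in the direction $a_3$ and to zero in the opposite direction.

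Let $u'$ be another profile and $w=u-u'$. Adding the inequalities (7) for $(u,u')$ and $(u',u)$ gives $\langle w,\chi w\rangle\le0$. Since $w$ is bounded, (F2) gives

$$\int_{B_R}|D^mw|^2\le CR^{d-2m}\longrightarrow0\qquad(R\to\infty).$$

Hence $w$ is a bounded polynomial, that is, a constant. The behavior in the direction $a_3$ shows that $w=0$. Taking $u'=(u_2,u_1,u_3)$, we obtain $u_1=u_2$.

Write $s=u_3$, and restrict (7) to functions $v$ with $v_1=v_2$. This gives

$$\tfrac32\langle s,\chi(s-s')\rangle\le\int\chi\,(a_3\cdot z)(s-s')\qquad\text{for all }s'\in H^m_{\rm loc}(\mathbb R^d;[0,1]).$$

The function $1-s(-z)$ satisfies the same inequality and has the same behavior at infinity. The preceding argument shows that it equals $s$. Thus $s(0)=1/2$ and $u(0)=(1/4,1/4,1/2)$.

If the lemma failed, there would be profiles $u^{(i)}$ with $a_2^{(i)}\to0$ that violate its conclusion. By (7) with constant $v$ and (F2), they are bounded in $H^m_{\rm loc}$. Along a subsequence, $a_3^{(i)}$ converges, and $u^{(i)}$ converges weakly in $H^m_{\rm loc}$, strongly in $H^{m-1}_{\rm loc}$ and locally uniformly. On the left side of (7), the term $\int\chi|D^mu|^2$ is weakly lower semicontinuous and all other terms converge. The limit is therefore a profile with $a_2=0$, a contradiction. □

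For the remaining proofs, define the resolution $h=h(\lambda,n)$ and the quantity $\omega$ by

$$\lambda=h^{2m}\omega,\qquad\omega=h+\tau(h).$$

The product $h^{2m}\omega$ increases with $h$. If $\lambda\ge n^{-\gamma}$ with $\gamma<2m/d$, then $h\ge n^{-1/d+\delta}$ for some $\delta>0$, so $\tau(h)\to0$ uniformly. The constants in the next two lemmas depend only on $c_0,k,m,d$ and $\ell$.

**Lemma 3.** *On $E_n$, and for $\lambda\ge n^{-\gamma}$, we have $\sup|\hat u|\le C$. Suppose also that $h\le1/16$ and that $|\nabla q_j|\le1/c_0$ on $B_{4h}(x)$ for all $j$. Then $\|\hat u\|_{B_h(x)}\le C$. Moreover, for every $\eta>0$ there is a $\delta>0$ such that, if $\omega\le\delta$, then*

*(a) $\hat u_j(x)\ge-\eta$ for all $j$;*

*(b) $\hat u_j(x)\le\eta$ whenever $\max_lq_l(x)-q_j(x)\ge\omega/\delta$.*

**Proof of Lemma 3.** Compare $\hat u$ with $\hat u+t\chi(v-\hat u)$, where $0\le\chi\le1$ and $v$ takes values in $\mathcal A$. Letting $t\downarrow0$ and using convexity,

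$$\lambda\langle\hat u,\chi(\hat u-v)\rangle\le\sum_y\int\chi\,\{\ell(y,v)-\ell(y,\hat u)\}\,d\nu_y. \tag{20}$$

*The uniform bound.* Let $M=\sup|\hat u|$, attained at $x^*$. Let $A$ be a large constant, suppose that $M\ge A$, and put $R=(A\lambda M)^{1/(2m)}$. By Lemma 1, $\sum_y\ell(y,u)\ge c|u|$.

Suppose that $R\le1/8$. Use (20) with $v=e_1$ and the function $\chi$ of (F2) for $B_R(x^*)$. Since $\ell(y,e_1)\le1$ and $\lambda R^{-2m}=1/(AM)$,

$$\frac{c}{AM}\|\hat u-e_1\|^2_{B_R}+R^{-d}\sum_y\int\chi\,\ell(y,\hat u)\,d\nu_y\le C+\frac{CM}A\le\frac{CM}A.$$

Thus $\|\hat u\|_{B_R}\le CM$. By (11) and the Lipschitz continuity of $\ell$, some $\ell(y,\hat u)$ is at least $cM$ on $B_{cR}(x^*)$. This ball has $\nu_y$-mass at least $cR^d$, because $R\ge n^{-\gamma/(2m)}$. Hence $cM\le CM/A$, with constants that do not depend on $A$. This is impossible for large $A$.

Suppose that $R>1/8$. Comparison with the constant $e_1$ shows that (5) is at most one at $\hat u$. The oscillation of $\hat u$ is then at most $C\lambda^{-1/2}\le C\sqrt{AM}$, and the bound on the loss gives $M\le C+C\sqrt{AM}$. So $M\le C$ in all cases.

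*A linearized inequality.* Let $q^\circ$ be any vector with entries in $[c_0,1/c_0]$, and let $F$ be the face of $S$ spanned by the codes of its largest entries. The functions

$$\ell'(y,\cdot)=\ell(y,\cdot)-(c_0/q_y^\circ)\,\kappa_y$$

are convex, and

$$\sum_yq^\circ_y\ell'(y,u)=\sum_y(q_y^\circ-c_0)\ell(y,u)+c_0(k-1).$$

This is minimized at every point of $F$. At a relative interior point of $F$ we may therefore choose subgradients $g_y$ of $\ell'(y,\cdot)$, parallel to $\mathcal A$, with $\sum_yq^\circ_yg_y=0$ and $|g_y|\le C$. Since $\ell'(y,u)=1-u_y$ on $F$, these are subgradients at every point of $F$, and

$$g_y\cdot(u-v)=-(u_y-v_y)\qquad(u,v\in F). \tag{21}$$

Let $v$ take values in $F$, let $\chi$ be supported in a ball $B$ of radius $R$, and put $w=\hat u-v$. Then (20) and (F1) give

$$\lambda\langle\hat u,\chi w\rangle+c\sum_y\int\chi\,\kappa_y(\hat u)\,d\nu_y\le-\int\chi\sum_y(q_y-q_y^\circ)\,g_y\cdot w\,dx+C\tau(R)R^d\|\chi w\|_B. \tag{22}$$

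*The local bounds.* Take $q^\circ=q(x)$, take $v=e_a$ for a Bayes class $a$ at $x$, and take $\chi$ from (F2) for $B_h(x)$. The right side of (22) is at most $C\omega h^d\|\chi w\|_{B_{2h}}$. Since $\lambda=h^{2m}\omega$, (F2) and the uniform bound give

$$\|\hat u\|_{B_h(x)}+\|\chi w\|_{B_{2h}(x)}\le C,\qquad\sum_y\int\chi\,\kappa_y(\hat u)\,d\nu_y\le C\omega h^d.$$

If $\hat u_j(x)<-\eta$, then (11) gives $\hat u_j<-\eta/2$ on a ball of radius $c\eta^2h$. When $\omega$ is small enough, (F1) and Lemma 1(i) show that the last sum is at least $c\eta^{2d+1}h^d$. This proves (a). The same argument applies at every point of $B_{2h}(x)$.

For (b), let $D=q_a(x)-q_j(x)>0$. Use (22) with the same $v$ and $\chi$, but with $q^\circ=q(x)+De_j$. The right side acquires the term $D\int\chi\,g_j\cdot w$, and the subgradient inequality gives $g_j\cdot w\le-\hat u_j+\kappa_j(\hat u)$. Hence

$$D\int\chi\,\{\hat u_j-\kappa_j(\hat u)\}\,dx\le C\omega h^d.$$

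Apply (a) with a tolerance $\eta'$. If $\hat u_j(x)>\eta$, the integral is at least $(c\eta^{2d+1}-C\eta')h^d$. Choosing $\eta'$ small gives $D\le C_\eta\omega$, which proves (b). □

**Proof of Theorem 3.** Here $h$ and $\omega$ are of order $(\log n/n)^{1/(d+2)}$. Since $(2m+1)/(d+2)<2m/d$, Lemma 3 applies at every point. The predicted class has $\hat u_j\ge1/k$, so by (b) its density is within $C\omega$ of the largest. By regularity, each set $\{|q_j-q_l|\le C\omega\}$ with $j\ne l$ has volume $O(\omega)$. Thus $\mathcal E\le C\omega^2$ on $E_n$. □

**Lemma 4.** *There is an $h_0>0$ with the following property. Suppose that at a point $x$*

$$q_1=q_2=q_3\ge c_0+\max_{j>3}q_j,\qquad|\nabla(q_1-q_3)|\ge c_0,\qquad|\nabla(q_1-q_2)|\le\epsilon_0|\nabla(q_1-q_3)|,$$

*where the maximum is omitted if $k=3$. Suppose also that the first and second derivatives of all $q_j$ are bounded by $1/c_0$ on $B_{c_0}(x)$. If $E_n$ holds, $h\le h_0$ and $\tau(h)\le h_0h$, then $B_h(x)$ contributes at least $ch^{d+1}$ to the integral (1) for $\hat\phi_\lambda$.*

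**Proof of Lemma 4.** The hypotheses imply $\lambda\ge n^{-(2m+1)/(d+2)}$, so Lemma 3 applies. We claim that, for small $h_0$,

$$|\hat u(x)-(1/4,1/4,1/2,0,\dots,0)|_\infty\le1/20. \tag{23}$$

Otherwise there is a sequence of distributions, points, samples and parameters that satisfy the hypotheses and violate (23), with $h\to0$ and $\tau(h)/h\to0$. By Lemma 3, the functions $z\mapsto\hat u(x+hz)$ are bounded in $H^m_{\rm loc}$. Along a subsequence they converge weakly and locally uniformly to some $u$, and $\nabla q_y(x)\to a_y$. Parts (a) and (b) show that $u$ takes values in $S_3$.

Apply (22) with $q^\circ=q(x)$, so that $F=S_3$, and with rescaled versions of any fixed $\chi$ and $v$ from (7). We may assume that the vectors $g_y$ converge. Drop the terms in $\kappa_y$ and divide by $h^{d+1}$. We have $\lambda/h^{2m+1}\to1$, and the last term of (22) tends to zero. By (21), the remaining integral on the right tends to the right side of (7). Lower semicontinuity, as in the proof of Lemma 2, shows that $u$ is a profile. This contradicts Lemma 2 and proves (23).

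By (23) and (11), class 3 is predicted throughout $B_{ch}(x)$. For small $h_0$, the integral of $(q_1-q_3)_+$ over this ball is at least $c'h^{d+1}$. □

**Proof of Theorem 2.** Choose $c_0$ so that Lemma 4 applies on a compact neighborhood $Z$ of $x_0$ in the manifold $\{q_1=q_2=q_3\}$, which has dimension $d-r$. Put $\lambda_0=h_0^{2m+1}$, so that $\lambda\le\lambda_0$ implies $h\le h_0$. From here on, constants may depend on the distribution. Fix a small $\epsilon>0$, and set

$$h_1=n^{-1/(d+r+1)}\log n,\qquad h_2=n^{-1/(d+2)-\epsilon}.$$

We work on $E_n$ and on $O(\log n)$ events of type (F3), one for each dyadic radius in Cases 2 and 3. None of these events depends on $\lambda$, and their intersection has probability tending to one.

*Case 1: $h\ge h_1$.* Here $\tau(h)/h\to0$ uniformly. There are at least $ch^{r-d}$ disjoint balls of radius $h$ centered on $Z$. Lemma 4 gives $\mathcal E\ge ch^{r+1}\ge ch_1^{r+1}$, as required.

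In the other two cases we show that sampling noise moves the boundary. We use a compact piece $\Gamma$ of a smooth hypersurface, and classes $a,b$, with the following properties at small signed distance $t$ from $\Gamma$:

- the Bayes class is $a$ for $t>0$ and $b$ for $t<0$;
- any other prediction costs at least $c|t|$;
- $|q_a-q_b|\le C|t|$.

For $r=2$, take a piece of $\{q_1=q_3>q_2\}$ near $x_0$. For $r=1$, take $\Gamma=Z$, where the three normal slopes are distinct by regularity.

For $h\le h_1$ we have $\omega\to0$ uniformly, so $\min_j\hat u_j\ge-\eta_0$ everywhere by Lemma 3. Let $\varphi\ge0$ belong to $H^m$, and suppose that $\hat u_a\ge1/(2k)$ on its support. Perturbing $\hat u$ in the direction $\varphi(e_b-e_a)$ and using Lemma 1(ii), we find

$$\int\varphi\,d(\nu_b-\nu_a)\le\lambda\langle w,\varphi\rangle,\qquad w=\hat u_b-\hat u_a. \tag{24}$$

If also $\hat u_b\ge1/(2k)$ on the support, then $\varphi$ may take both signs, and (24) holds with equality.

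*Case 2: $h\le h_2$.* Let $R$ be the dyadic number in $[h\log n,2h\log n)$, and let $W=(nR^d)^{-1/2}$. Then $W\to0$ and $R/W\to0$. Choose $N\ge cW/R^d$ disjoint balls $B_{2R}(z_i)$ in the slab $W<t<2W$. Let $\varphi_i$ be a fixed smooth nonnegative bump, rescaled to $B_R(z_i)$.

In (F3), $\sigma_i$ is of order $WR^d$ and $|ET_i|\le CWR^d$. With $A$ large, at least $cN$ indices therefore satisfy $T_i\ge WR^d$. On the other hand, $\omega\le2\tau(h)$ in this case, so

$$\lambda|\langle w,\varphi_i\rangle|=\lambda\Big|\int w\,\Delta^m\varphi_i\Big|\le C\lambda R^{d-2m}\le C(\log n)^{(d+1)/2-2m}\,WR^d=o(WR^d).$$

Thus (24) fails for these indices, and $\hat u_a<1/(2k)$ somewhere in $B_R(z_i)$. By (11), $\hat u_a<1/k$ on a ball of radius $ch$, where class $a$ cannot be predicted. Consequently

$$\mathcal E\ge cNWh^d\ge\frac{c}{nh^d(\log n)^{2d}}\ge n^{-2/(d+2)},$$

which suffices for both values of $r$.

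*Case 3: $h_2\le h\le h_1$.* Let $R$ be the dyadic number in $(\delta h/2,\delta h]$. Take the constant $\delta$ so small that each $\hat u_j$ oscillates by at most $1/(2k)$ on balls of radius $R$. Put $\rho=Rn^{-\epsilon}$. Use coordinates $(s,t)$ near $\Gamma$, where $s\in\mathbb R^{d-1}$ parametrizes $\Gamma$ and $t$ is the normal distance. Choose $N\ge cR^{1-d}$ disjoint balls $B_i$ of radius $R$, centered at points $(s_i,0)$.

We first construct test functions that detect the values of $w$ on $\Gamma$. Fix an integer $M\ge2/\epsilon$. Let $\psi$ be smooth and supported in the unit ball of $\mathbb R^{d-1}$, with $\int\psi^2=1$ and with all moments of order below $M$ equal to zero. Define signed measures by

$$\mu_i(f)=\int f(s_i+\rho s,0)\,\psi(s)\,ds.$$

Let $G$ be the fundamental solution of $(-\Delta)^m$ in $\mathbb R^d$. It is a multiple of $|x|^{2m-d}$ or of $|x|^{2m-d}\log|x|$. Put $\varphi_i=\chi_i\cdot(G*\mu_i)$, where $\chi_i$ is a rescaled smooth cutoff, supported in $B_i$ and equal to one on the concentric ball of radius $R/2$. Since $\mu_i\in H^{-m}$, we have $\varphi_i\in H^m$.

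Where $\chi_i$ is not constant, Taylor's formula in $s$ and the vanishing moments give

$$|D^j(G*\mu_i)|\le C(\rho/R)^MR^{2m-d-j}\log n\qquad(j\le2m).$$

It follows that

$$(-\Delta)^m\varphi_i=\mu_i+f_i,\qquad\|f_i\|_{L^1}\le Cn^{-2}\log n. \tag{25}$$

Also $\sup|\varphi_i|\le CR^{2m-d}\log n$. For a lower bound, let $\theta(s,t)=\psi((s-s_i)/\rho)\,\theta_0(t/\rho)$, where $\theta_0$ is a smooth bump with $\theta_0(0)=1$. Then

$$1=\mu_i(\theta)=\int\varphi_i\,(-\Delta)^m\theta\le C\rho^{d/2-2m}\|\varphi_i\|_{L^2}.$$

Since $nR^d\ge cn^{2/(d+2)-d\epsilon}$, (F3) applies when $\epsilon$ is small. At least $cN$ indices therefore satisfy

$$\frac{|T_i|}\lambda\ge\frac{c\rho^{2m-d/2}}{\lambda\sqrt n}\ge cn^{-2m\epsilon}\,\frac{\tau_0}\omega,\qquad\tau_0=(nh^d)^{-1/2}. \tag{26}$$

Fix such an index. We claim that $B_i$ contributes at least

$$cn^{-(4m+2d)\epsilon}R^{d+1}(\tau_0/\omega)^2 \tag{27}$$

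to $\mathcal E$. If $a$ or $b$ is never predicted in $B_i$, the contribution is at least $cR^{d+1}$, which suffices because $\tau_0\le\omega$.

Otherwise $\hat u_a$ and $\hat u_b$ are both at least $1/(2k)$ throughout $B_i$, so (24) holds with equality for $\varphi_i$. The right side of (26) exceeds $1/n$, and $w$ is bounded. By (25),

$$|\mu_i(w)|\ge cn^{-2m\epsilon}\tau_0/\omega. \tag{28}$$

For $|s-s_i|\le\rho$, let $D(s)$ be the distance from $t=0$ to the nearest zero of $w(s,\cdot)$, truncated at $R/4$. The sign of $w$ is constant for $|t|<D(s)$, so one half of this segment is misclassified. Hence $B_i$ contributes at least $c\int D(s)^2ds$. On the other hand,

$$|w(s,0)|\le C\,\frac{D(s)}R\,L(s),\qquad L(s)=1+R\sup_{|t|\le R/4}|\partial_tw(s,t)|.$$

Since $m\ge2$, the one-dimensional Sobolev inequality and Lemma 3 give $\int L^2ds\le CR^{d-1}$. By the Cauchy–Schwarz inequality,

$$\mu_i(w)^2\le C\rho^{2-2d}R^{d-3}\int D(s)^2ds.$$

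Together with (28), this proves (27).

Summing over the indices, and using $\omega\le2\sqrt{\log n}\,\max(h,\tau_0)$, we obtain

$$\mathcal E\ge n^{-(4m+2d+1)\epsilon}\min(h,\tau_0)^2.$$

Here $h^2\ge n^{-2/(d+2)-2\epsilon}$ and $\tau_0^2\ge n^{-(r+1)/(d+r+1)}(\log n)^{-d}$. Since $\epsilon$ is arbitrarily small, (8) follows. □

**Proof of Theorem 4.** Start from (9) if $r=2$ and from (10) if $r=1$. Choose $c_0$ so small that the bounds on the $q_j$, and the hypotheses of Lemma 4 near the origin, hold with room to spare. The constant $\lambda_0$ of Theorem 2 depends on the distribution only through $c_0$.

Take an open ball $V$, disjoint from $B_{2c_0}(0)$, on which $q_1>q_2$. Choose a smooth $\varphi$ supported in $V$ with $\int\varphi(q_1-q_2)=1$. Let $\delta>0$ be small, depending only on $\varphi$, $\lambda_0$, $m$, $d$ and $\ell$.

Add to the $q_j$ finitely many smooth bumps inside $V$, of bounded height and very small total volume. Arrange that, within distance $\delta$ of each point of $V$, every class is the unique Bayes class on some open set. Next add to each $q_j$ a small multiple of a smooth nonnegative function that is positive exactly on $V$. By Sard's theorem, almost every choice of these multiples gives a regular distribution. After normalization, the bounds involving $c_0$ still hold, and $\int\varphi(q_1-q_2)>1/2$. Theorem 2 covers $\lambda\le\lambda_0$.

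Now let $\lambda\ge\lambda_0$. Since the loss is Lipschitz, optimality gives $\lambda|\langle\hat u,v\rangle|\le C\sup|v|$ for every $v\in H^m$ whose components sum to zero. Taking $v=\hat u-\int\hat u$ gives $\lambda J(\hat u)^{1/2}\le C$. So $\lambda\hat u$ is Hölder continuous of order $1/2$, with a constant that depends on neither $\lambda$ nor the distribution.

Suppose that $\mathcal E(\hat\phi_\lambda)$ is below a sufficiently small positive constant, which depends on the distribution. Then every class is predicted within distance $2\delta$ of every point of $V$. It follows that $\lambda|\hat u_j-\hat u_l|\le C\sqrt\delta$ on $V$ for all $j,l$. For small $\delta$, this places $\hat u$ in the interior of $S$ on $V$, where the loss is affine. Hence

$$\int\varphi\,d(\nu_1-\nu_2)=\lambda\int(\hat u_1-\hat u_2)(-\Delta)^m\varphi\le C\sqrt\delta<1/4.$$

By the law of large numbers, this has probability tending to zero. So, with probability tending to one, $\mathcal E(\hat\phi_\lambda)$ is bounded below by a positive constant for all $\lambda\ge\lambda_0$.

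For $r=2$, regularity, the junction with its constant $c_0$, and the properties used on $V$ all persist under small $C^2$ perturbations. □

## APPENDIX B: DERIVATION OF (F1)–(F3)

**(F1).** We use Bernstein's inequality in a Hilbert space (Pinelis 1994). If $\xi_1,\dots,\xi_n$ are independent and identically distributed with $\|\xi_i\|\le B$ and $E\|\xi_i\|^2\le\sigma^2$, then for $t\ge1$,

$$\Big\|\frac1n\sum_i\xi_i-E\xi_1\Big\|\le C\big(\sigma\sqrt{t/n}+Bt/n\big)$$

with probability at least $1-2e^{-t}$. Apply this to $\xi_i=\alpha(x_i)1\{y_i=j,\ x_i\in Q\}\delta_{x_i}$ in the dual of $(H^m(Q),\|\cdot\|_Q)$. By (11) we may take $B=C$ and $\sigma^2=CR^d$. Take $t=3\log n$, and use a union bound over the $O(n)$ pairs $(j,Q)$. The statements about balls follow by comparing a ball with dyadic cubes of similar size.

**(F2).** Let $\chi=\xi^{2m}$, where $\xi$ is a rescaled smooth cutoff. Put $A_0=\int_{B_{2R}}|w|^2$ and $A_j=R^{2j}\int\xi^{2j}|D^jw|^2$ for $j\ge1$. Integration by parts gives

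$$A_j\le CA_{j-1}^{1/2}\big(A_j^{1/2}+A_{j+1}^{1/2}\big)\qquad(0<j<m).$$

By induction, $A_j\le\eta A_m+C_\eta A_0$ for all $j<m$ and $\eta>0$. Since $|D^{m-j}\chi|\le CR^{j-m}\xi^{m+j}$, Leibniz's rule gives

$$R^{2m}\langle w,\chi w\rangle\ge A_m-CA_m^{1/2}\sum_{j<m}A_j^{1/2}\ge\tfrac12A_m-CA_0.$$

It also gives $\|w\|_{B_R}^2+\|\chi w\|^2_{B_{2R}}\le CR^{-d}(A_m+A_0)$. These two inequalities prove (F2).

**(F3).** First let the sample size be Poisson with mean $n$, keeping the factor $1/n$ in $\nu_j$. The $T_i$ are then independent compound Poisson variables with the same means as before. Their variances are of order $\sigma_i^2$, and their jumps are at most $n^{-\delta}\sigma_i$. After standardization they are therefore asymptotically normal, uniformly in $i$.

Each of the events $T_i-ET_i\ge A\sigma_i$ and $|T_i|\ge\sigma_i$ thus has probability at least some $2c>0$, whatever the value of $ET_i$. By Hoeffding's inequality, the conclusion fails with probability at most $2e^{-2c^2N}$. Conditioning on a sample size of exactly $n$ multiplies this bound by at most $C\sqrt n$. □
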